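\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{exa}[dfn]{Example}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\FV}{\mathrm{FV}}
\newcommand{\PCC}{\mathrm{PCC}}
\newcommand{\acc}{\mathrm{Acc}}
\newcommand{\Def}{\mathrm{Def}}
\newcommand{\A}{\Rightarrow}
\newcommand{\fl}{\rightsquigarrow}
\newcommand{\ach}{\to_{\mathrm{C}}}
\newcommand{\ext}{\hookrightarrow}
\newcommand{\ins}[1]{[#1]}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\pad}{{\downarrow}}
\newcommand{\sy}[1]{\mathsf{#1}}
\newcommand{\la}{\lambda}
\newcommand{\s}{\sigma}

\begin{document}

\title{Exact higher-order dependency pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a rewrite system on simply typed $\la$-terms terminates
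together with $\beta$-reduction iff a chain relation on its function
calls terminates. Rules need not be admissible, and calls may contain
bound variables. Unlike in the dynamic approach, a function variable
that is matched once, as a whole argument, generates no pair. For
finite left-linear second-order systems that use only such function
variables, and whose rules are of base type and in a simple normal
form, we deduce a finite set of ordinary pairs for which reduction
pairs are sound and complete.
\end{abstract}

\section{Introduction}

A dependency pair of a first-order rewrite system consists of a
left-hand side and a function call in the corresponding right-hand
side. A chain follows such calls, reducing arguments in between. The
theorem of Arts and Giesl \cite{ag00} is \emph{exact}: a system
terminates iff it has no infinite chain.

Blanqui \cite{b06} obtained the same equivalence for simply typed
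$\la$-terms under two hypotheses. The rules must be \emph{admissible},
which restricts the variables that a pattern may extract. They must
also satisfy a condition (*): every call in a right-hand side has the
type of the rule and uses no variable bound outside the call.

Two approaches go further. The \emph{static} one \cite{kisb09,fk19},
since extended to dependent types \cite{bgh19} and to constraints
\cite{ghkv24}, drops (*) and keeps a form of admissibility. It lets
bound variables take arbitrary computable values, and is therefore not
exact. For instance, the usual recursion on trees
\[
\sy{cp}\,(\sy{node}\,k)\to\sy{node}\,(\sy{map}\,(\la y.\sy{cp}\,y)\,k)
\]
has an infinite static chain, in which $y$ is always
$\sy{node}\,\sy{nil}$. The \emph{dynamic} approach is exact for
left-linear systems \cite{kr12} and, in the unified framework of Fuhs
and Kop \cite{fk18}, for all systems. But it needs collapsing pairs for
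applied variables, such as $Fx$ in the definition of $\sy{map}$, and
these can lead to a call of any function.

Theorem \ref{thm-dp} gives a criterion that is exact for all systems
and has no pair for variables like this $F$. A bound variable takes
only those values that the right-hand side can supply to it. The
theorem has a parameter, a set of types at which arbitrary computable
arguments are allowed. The smallest choice gives exactness without
admissibility or (*). The largest gives the soundness of the static
method and the theorem of \cite{b06}. In general, our chains involve a
reachability condition. Theorem \ref{thm-fin} replaces it by finitely
many rewrite rules for a class of second-order systems, and this
remains exact when the system is left-linear.

Following the copies of a symbol to find an infinite sequence of calls
is an idea of Kobayashi and Ong \cite{ko09}; see also Kobayashi,
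Tsukada and Watanabe \cite[Lemma 26]{ktw18}. They treat call-by-name
recursive programs. Here we must also handle reduction in every
context, patterns that take functions apart, and computability.

We use the formalism of \cite{b06}, where $\beta$ is an object-level
reduction. Every term is of the form $h\vec t$, where the \emph{head}
$h$ is a variable, a symbol or an abstraction. A rule $l\to r$ is a
pair of terms of the same type with $l=f\vec l$ and
$\FV(r)\subseteq\FV(l)$. The symbol $f$ is then \emph{defined}. Each
$X\in\FV(l)$ has an arity $k\ge0$, and at each occurrence of $X$ in $l$
its first $k$ arguments are distinct bound variables. A substitution
$\s$ for the rule maps $X$ to a term $\la y_1\ldots y_k.s$. The
instance $l\ins\s$ is $l\s$ with these $k$ abstractions contracted at
each occurrence of $X$. Thus arity $0$ gives syntactic matching, and
positive arities give CRS-like matching. Given a set $\cR$ of rules,
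$\to$ is the closure by context of $\beta$-reduction and of the steps
$l\ins\s\to r\s$. It is stable by substitution. SN means strongly
normalizing for $\to$, and $\rhd$ is the strict subterm relation. As
usual, ${\to}\cup{\rhd}$ is well-founded on SN terms.

We use Tait's computability \cite{tait67} with accessible arguments
\cite{b00,fk19}. Fix a quasi-ordering on base types whose strict part
is well-founded. For each $f:\vec T\A B$, with $B$ a base type, fix a
set $\acc(f)$ of indexes $i$ such that all base types in $T_i$ are at
most $B$, and those equivalent to $B$ occur only positively.
Computability satisfies:

\begin{enumerate}
\item[(1)] $t:T\A U$ is computable iff $tu$ is computable for all
computable $u:T$.
\item[(2)] A term $t$ of base type is computable iff its one-step
reducts are computable and, if $t=f\vec t$, so is $t_i$ for all
$i\in\acc(f)$.
\item[(3)] Computable terms are SN and their reducts are computable.
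Variables are computable.
\item[(4)] If $u$ is SN and $t\{x\mapsto u\}\vec v$ is computable
(resp.\ SN), then so is $(\la x.t)u\vec v$.
\end{enumerate}

Indeed, (1) is a definition, and (2) is solved by a least fixpoint for
each equivalence class of base types in turn, positivity giving
monotonicity. Property (3) follows by the standard induction on types.
For (4), one uses induction on the reductions of $t,u,\vec v$, after
adding computable arguments up to base type in the computable case.

\section{Safe and exposed variables}

Instead of rejecting some rules, we classify their variables. Fix a set
of \emph{open} types. It must contain the base types and the types of
accessible arguments, and contain $T$ and $U$ whenever it contains
$T\A U$. Two choices matter most:
\begin{itemize}
\item[--] in the \emph{tight setting}, only base types are open and all
$\acc(f)$ are empty;
\item[--] in the \emph{static setting}, all types are open.
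\end{itemize}
A term of open type is \emph{good} if it is computable. A term of any
other type is \emph{good} if it is SN. The remaining terms are
\emph{bad}. Good terms are SN and have good reducts. In the tight
setting, good just means SN.

\begin{dfn}[Variables]
Let $l=f\vec l\to r$ be a rule. A variable $X\in\FV(r)$ is:
\begin{itemize}
\item[--] \emph{passed} if it is one of the $l_i$ and occurs only once
in $l$;
\item[--] \emph{safe} if its type is open and $X\s$ is computable
whenever $\vec l\ins\s$ are good;
\item[--] \emph{exposed} if it is neither passed nor safe.
\end{itemize}
A term $f\vec t$ \emph{activates} the rule with $\s$ if
$\vec t\to^*\vec l\ins\s$ and $t_i=X\s$ whenever $l_i$ is a passed
variable $X$.
\end{dfn}

Leaving passed arguments unreduced is in the spirit of formative
reductions \cite{kr12,fk19}. Safety is the property that admissibility
is designed to ensure. In \cite{b06}, a rule is admissible if
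$\FV(r)\subseteq\PCC(\vec l)$. This is the least set that contains
$\vec l$ and is closed under the following operations, where
$y\notin\FV(l)$:
\begin{itemize}
\item[--] from $g\vec u$ of base type to $u_i$, if $i\in\acc(g)$;
\item[--] from $\la y.u$ to $u$;
\item[--] from $uy$ to $u$, if $y\notin\FV(u)$;
\item[--] from $yu$ to $u$, if $y\notin\FV(u)$ and $y:U\A\vec T\A U$.
\end{itemize}

\begin{lem}\label{lem-safe}
In the tight setting, the variables of base type are safe. In the
static setting, an admissible rule has no exposed variable.
\end{lem}

\begin{proof}
If $X$ has base type, then $X\s$ is a subterm of some $l_i\ins\s$. This
gives the first claim.

The second claim is the lemma on admissible rules of \cite{b06}, whose
argument we recall. Assume that $\vec l\ins\s$ are computable, and name
the bound variables of $l$ apart from $\s$. We show by induction on
$u\in\PCC(\vec l)$ that $u\ins\s\theta$ is computable for every
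computable substitution $\theta$ of these variables. (If $X$ has lost
arguments in $u$, fewer abstractions are contracted.) For the first
operation, use (2). For the second, apply the abstraction to $y\theta$
and reduce. For the third, let $v$ be computable. The induction
hypothesis with $y\mapsto v$ gives the computability of
$(u\ins\s\theta)v$ or of its contractum, and we conclude by (4) and
(1). For the fourth, replace $y$ by the computable term
$\la x\vec z.x$, apply the result to variables, and reduce.
\end{proof}

\begin{lem}\label{lem-bad}
Let $t=h\vec t$ be a bad term whose arguments $\vec t$ are good and
whose type is not an open arrow type.
\begin{enumerate}
\item[(a)] If $t=\la x.s$, then $s$ is bad.
\item[(b)] If $t=(\la x.s)u\vec v$, then $s\{x\mapsto u\}\vec v$ is bad.
\item[(c)] Otherwise $t=f\vec u\vec v$, where $f\vec u$ activates a rule
$l\to r$ with some $\s$ such that $r\s\vec v$ is bad.
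\end{enumerate}
\end{lem}

\begin{proof}
In (a), $t$ is not SN, so neither is $s$. Case (b) follows from (4).

Suppose that the conclusion of (c) fails. We show that $h\vec t'$ is
good for all $\vec t\to^*\vec t'$, by induction on the reductions of
$\vec t'$. Accessible arguments have open types and are therefore
computable. So it suffices to check that the one-step reducts of
$h\vec t'$ are good. A step in an argument is covered by the induction
hypothesis. Any other step is $l\ins{\s'}\vec v'\to r\s'\vec v'$, where
$t=f\vec u\vec v$, $\vec u\to^*\vec l\ins{\s'}$ and
$\vec v\to^*\vec v'$. Obtain $\s$ from $\s'$ by mapping each passed
variable $l_i$ to $u_i$. These variables occur once in $l$, so
$f\vec u$ activates the rule with $\s$. Hence $r\s\vec v$ is good, and
so is its reduct $r\s'\vec v'$. Taking $\vec t'=\vec t$ gives a
contradiction.
\end{proof}

\section{Exact dependency pairs}

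The \emph{flow} relation $\fl$ describes how a subterm comes to receive
its arguments. It is not closed by context.
\[
\begin{array}{lr@{~\fl~}ll}
\text{(arg)} & h\vec t & t_i\\
\text{(lam)} & \la x.t & t & \text{if the type of $\la x.t$ is not open}\\
\text{(beta)} & (\la x.t)u\vec v & t\{x\mapsto u\}\vec v\\
\text{(rule)} & f\vec t\,\vec v & r\s\vec v &
  \text{if $f\vec t$ activates $l\to r$ with $\s$}\\
\text{(open)} & t & tu &
  \text{if the type of $t$ is open and $u$ is computable}
\end{array}
\]

An occurrence of $w$ in $t$ is \emph{free} if no variable of $\FV(w)$
is bound above it. It is \emph{leading} if it is the prefix in
$t=w\vec b$, with $\vec b$ possibly empty. A free occurrence within one
of the terms $t,t_i,u,v_j$ on the left of a step has a \emph{copy}
wherever that term is reproduced on the right. In (rule), $t_i$ counts
as reproduced only if $l_i$ is passed, and then at the occurrences of
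this variable in $r$. Copies are free occurrences of the same term, and
we follow them along sequences of steps. A leading occurrence has a
copy only in an (open) step.

\begin{lem}\label{lem-trace}
Let $w'$ lie within $w$, both being free occurrences in $t$. Suppose
that $t\fl^*w'\vec b$, where the leading $w'$ is a copy of the given
one. Then this flow passes through a term $w\vec c$, whose leading $w$
is a copy of the given one and contains the copy of $w'$ being
followed, at its original place.
\end{lem}

\begin{proof}
A non-leading occurrence lies within an argument or within the body of
the head abstraction. So, as long as the surrounding copy of $w$ is not
leading, a step can copy $w'$ only by copying $w$. This cannot last
until the end, since an occurrence containing a leading one is leading.
\end{proof}

\begin{dfn}[Dependency pairs]
A \emph{dependency pair} is a rule $l\to r$ together with a position
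$p$ in $r$ of a defined symbol or an exposed variable. It is
\emph{ordinary} if $p$ is the position of the head symbol of a free
subterm of $r$ of base type.

The \emph{chain relation} is defined by $f\vec t\,\vec v\ach g\vec u$
if, for some dependency pair, $f\vec t$ activates $l\to r$ with $\s$
and
\[
f\vec t\,\vec v\;\fl\;r\s\vec v\;\fl^*\;g\vec u,
\]
where the head $g$ is a copy of a defined symbol occurring in $r\s$ at
or below $p$. A sequence of chain steps is \emph{minimal} if these
flows can be chosen to consist of bad terms, with (beta) and (rule)
applied only to terms whose arguments are good.
\end{dfn}

\begin{lem}\label{lem-shape}
Suppose that $p$ is the position of a defined symbol $g$, applied in
$r$ to the arguments $\vec m$. A chain step for this pair ends in a
term $g(\vec m\s\theta)\vec w$, where $\theta$ instantiates the
variables bound above $p$. In a minimal chain, the values of $\theta$
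are good. If the pair is ordinary, the step ends in $g(\vec m\s)$.
\end{lem}

\begin{proof}
Consider the copy of $g$ being followed. A flow step neither removes
nor reduces its arguments. It can only add arguments, or eliminate a
binder at the head of the whole term. In the latter case the bound
variable becomes free, or is replaced by the argument of a (beta) step.
This value is then a free occurrence and does not change again. For an
ordinary pair, $\vec m$ contains none of the bound variables and
$g\vec m$ has base type.
\end{proof}

The main proof uses a termination result for definitions without
recursion. Consider closed simply typed terms over a set of constants.
Each constant $a$ has a set $\Def(a)$, possibly infinite, of such terms
of its type. For each type there is a constant $\bot$ with
$\Def(\bot)=\emptyset$. Let $M\pad$ be the term $M\bot\ldots\bot$ of
base type. On terms of base type, define
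\[
h\vec M\gg M_i\pad,\qquad
(\la x.N)P\vec Q\gg N\{x\mapsto P\}\vec Q,\qquad
a\vec M\gg L\vec M\quad(L\in\Def(a)).
\]

\begin{lem}\label{lem-skel}
If $\gg$ does not terminate, then there are constants $a_0,a_1,\ldots$
such that each $a_{k+1}$ occurs in a term of $\Def(a_k)$.
\end{lem}

\begin{proof}
Suppose that there is no such sequence. Call a term of base type
reducible if it terminates for $\gg$, and a term of arrow type
reducible if it maps reducible terms to reducible terms. By
simultaneous induction on types, $\bot$ is reducible and $M\pad$
terminates for every reducible $M$. Indeed, the only successors of
$\bot\vec M$ are the $M_i\pad$.

Next, a term whose constants are reducible is reducible under every
reducible substitution of its variables. This is proved by induction on
the term. For an abstraction, the successors of $(\la x.N)P\vec Q$,
with $P,\vec Q$ reducible, are $P\pad$, the $Q_i\pad$ and
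$N\{x\mapsto P\}\vec Q$, which all terminate.

Finally, every constant $a$ is reducible, by well-founded induction.
For reducible $\vec M$, the successors of $a\vec M$ are the $M_i\pad$
and the $L\vec M$, where the constants of $L$ are reducible by the
induction hypothesis. So $\gg$ terminates.
\end{proof}

\begin{thm}\label{thm-dp}
Let $\cR$ be any set of rules.
\begin{enumerate}
\item[(a)] For every choice of open types, if $\to$ does not terminate,
then there is an infinite minimal chain.
\item[(b)] In the tight setting, $\to$ terminates iff $\ach$ terminates.
The same holds in any setting in which all dependency pairs are
ordinary.
\end{enumerate}
\end{thm}

\begin{proof}
(a) We build an infinite flow of bad terms and record where its symbols
come from. A \emph{skeleton} is a closed term over new constants called
\emph{atoms}. When an atom is introduced, it receives a term of its
type as its value. We write $|M|$ for the result of replacing the atoms
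of $M$ by their values, avoiding capture. To \emph{cover} an occurrence
of a symbol or free variable is to replace it by a new atom with that
value. Atoms that cover defined symbols are \emph{active}. All other
atoms are \emph{inert}. The value of an inert atom will always be a
variable, an undefined symbol or a computable term of open type.

Obtain $M_0$ by covering all symbols and free variables of a term that
is not SN. Given $M_n=h\vec P$ with $|M_n|$ bad, define $M_{n+1}$ by
the first case that applies.
\begin{itemize}
\item[--] Some $|P_i|$ is bad. Take $P_i$.

\item[--] $M_n$ has an open arrow type. By (1), $|M_n|u$ is bad for some
computable $u$. Take $M_nb$, where $b$ is a new inert atom of value
$u$.

\item[--] $M_n=\la x.N$. Take $N\{x\mapsto b\}$, where $b$ is a new
inert atom whose value is a fresh variable.

\item[--] $M_n=(\la x.N)P\vec Q$. Take $N\{x\mapsto P\}\vec Q$.

\item[--] The head is an atom $a$. Its value is not a computable term of
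open type: otherwise the good terms $|\vec P|$ would have open types,
and $|M_n|$ would be computable. So its value is a variable or a
symbol. By Lemma \ref{lem-bad}(c), $a$ is active and
$M_n=a\vec N\vec Q$, where $|a\vec N|$ activates a rule $f\vec l\to r$
with $\s$ and $r\s|\vec Q|$ is bad. Build $\hat r$ from $r$ as follows.
Keep the passed variables and cover the symbols. Replace every other
safe variable $X$ by a new inert atom of value $X\s$, which is
computable because $\vec l\ins\s$ are good. Replace each occurrence of
an exposed variable $X$ by $X\s$ with its symbols and free variables
covered. Let $x_i$ be $l_i$ if $l_i$ is passed, and a fresh variable
otherwise. Take $\hat r\{\vec x\mapsto\vec N\}\vec Q$, and put
$\la\vec x.\hat r$ in $\Def(a)$.
\end{itemize}
In each case $|M_n|\fl|M_{n+1}|$, and $|M_{n+1}|$ is bad, by
construction or by Lemma \ref{lem-bad}. Moreover, unless an active atom
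has just been introduced, each of its occurrences in $M_{n+1}$ stands
for a copy of a symbol that it covers in $M_n$.

Now replace all inert atoms by $\bot$, in the $M_n$ and in the sets
$\Def(a)$. The second case gives $M_n\pad=M_{n+1}\pad$, and the others
give $M_n\pad\gg^+M_{n+1}\pad$. The second case shortens the type, so
it cannot apply forever. Hence $\gg$ does not terminate.

By Lemma \ref{lem-skel}, there are active atoms $a_0,a_1,\ldots$ such
that $a_{k+1}$ is introduced at a step $n_k$ where $M_{n_k}$ has head
$a_k$. Necessarily $n_k<n_{k+1}$. The head of $|M_{n_{k+1}}|$ is a copy
of the symbol covered by $a_{k+1}$ at step $n_k$. This is a defined
symbol of $r$ or of the value of an exposed variable. Thus
$|M_{n_k}|\ach|M_{n_{k+1}}|$ for all $k$, and the chain is minimal by
construction.

(b) One direction is (a). For the other, in the tight setting there is
no (open) step, so ${\ach}\subseteq({\to}\cup{\rhd})^+$. If all pairs
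are ordinary, the same inclusion follows from Lemma \ref{lem-shape}.
So $\ach$ terminates if $\to$ does.
\end{proof}

Take admissible rules in the static setting. By Lemmas \ref{lem-safe}
and \ref{lem-shape}, a minimal chain is a sequence of static calls
whose arguments and bound variables have computable values. So (a)
gives the soundness of the static method in our formalism. (We do not
treat the meta-variable conditions and the formative flag of
\cite{fk19}.) If (*) also holds, all pairs are ordinary and we recover
the theorem of \cite{b06}. We read that theorem with rules of base
type, as in its proof, with $\beta$ allowed among the argument steps of
a chain, and with accessibility as defined above.

\begin{exa}\label{exa}
Let $\sy{lam}:(T\A T)\A T$ and $\sy{node}:L\A T$, where $L$ is the base
type of lists over the base type $T$. The following rules traverse
trees with binders. They also include G\"odel's recursor at every type.
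The variable $G$ has arity $1$ and the others have arity $0$.
\[
\begin{array}{r@{~\to~}l}
\sy{map}\,F\,\sy{nil} & \sy{nil}\\
\sy{map}\,F\,(\sy{cons}\,x\,k) & \sy{cons}\,(Fx)\,(\sy{map}\,F\,k)\\
\sy{cp}\,(\sy{node}\,k) & \sy{node}\,(\sy{map}\,(\la y.\sy{cp}\,y)\,k)\\
\sy{cp}\,(\sy{lam}\,(\la y.Gy)) & \sy{lam}\,(\la y.\sy{cp}\,(Gy))\\
\sy{rec}\,0\,Y\,Z & Y\\
\sy{rec}\,(\sy{s}\,n)\,Y\,Z & Z\,n\,(\sy{rec}\,n\,Y\,Z)
\end{array}
\]
The system is not admissible, and it has an infinite static chain. The
dynamic method has collapsing pairs for $F$ and $Z$. In the tight
setting, only $G$ is exposed.

Suppose that there is an infinite minimal chain. In the fourth rule,
write $G\s=\la y.s$, which is SN. A flow from its right-hand side
leaves $y$ a variable. If it follows a symbol of $G\s$, it must reach
$(\la y.s)y$, because $\sy{cp}$ has no passed variable. This term is SN
by (4), so the pair for $G$ is not used. The calls of the chain thus
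eventually all have the same head.

For $\sy{map}$ and $\sy{rec}$, the matched argument decreases in
$({\to}\cup{\rhd})^+$ by Lemma \ref{lem-shape}. The same holds for
$\sy{cp}$. After the fourth rule, the next call is
$\sy{cp}\,((\la y.s)y)$, and the next matched argument is a reduct of
$s$. After the third rule, a copy of $\la y.\sy{cp}\,y$ becomes
leading, by Lemma \ref{lem-trace}. If it has no argument, the next call
is the normal form $\sy{cp}\,y$, which is not bad. Otherwise its
argument was supplied by $\sy{map}$, and is obtained from $k\s$ by
reductions and subterm steps. Since arguments in a minimal chain are
SN, we have a contradiction, and the system terminates.
\end{exa}

In the tight setting, the pairs for exposed variables cannot be
omitted, even for admissible rules. Take $c:(N\A N)\A B$ and
\[
f\,0\to c\,(\la y.\sy{app}\,(fy)\,0),\qquad \sy{app}\,(cF)\,x\to Fx.
\]
The term $\sy{app}\,(f\,0)\,0$ reduces to itself. But the pairs at
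defined symbols lead only to $fy$ and $\sy{app}\,(fy)\,0$ with $y$ a
variable, and these activate no rule.

\section{Reduction pairs}

We now work in the tight setting and replace flows by rewrite rules.
For each function argument of a symbol, an auxiliary symbol computes
the values to which that argument may be applied. Similar information
is supplied for functional programs by congruence rules \cite{k10} and
by Aderhold's analysis of second-order recursion \cite{a10}.

\begin{dfn}[Plain second-order systems]
A \emph{simple} term is a term $h\vec t$ of base type, where $h$ is a
symbol or a variable, and each $t_i$ is a variable of arrow type or has
the form $\la\vec y.s$ with $s$ simple and $\vec y$ possibly empty. A
finite system over a finite signature is \emph{plain second-order} if:
\begin{itemize}
\item[--] every argument type of a symbol is $\vec B\A B$, with
$\vec B,B$ base types;
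\item[--] every right-hand side is simple, so that rules have base type;
\item[--] every free variable of arrow type in a right-hand side is
passed.
\end{itemize}
\end{dfn}

Such a system has no exposed variable. In its right-hand sides, bound
variables and the arguments of variables have base types.

We add a base type $o$, a constant $\bot$ of each base type, and a
symbol $f^\sharp:\vec T\A o$ for each defined $f:\vec T\A B$. For each
symbol $h:\vec T\A B$ and each $i$ such that $T_i=\vec B\A B'$ is an
arrow type, we add $h^i:\vec T\A o$ and a tuple constructor
$\tup{\cdots}:\vec B\A o$.

A \emph{guard} is an expression $h^i\vec t\Downarrow\vec y$. The
\emph{guarded subterms} $(\Gamma,e)$ of a simple term $s=h\vec t$, where
$\Gamma$ is a list of guards, are:
\begin{itemize}
\item[--] $s$ with the empty list;
\item[--] the guarded subterms of $t_i$, if $t_i$ has base type;
\item[--] $((h^i\vec t\Downarrow\vec y)\cdot\Gamma,e)$, if
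$t_i=\la\vec y.s'$ has arrow type and $(\Gamma,e)$ is a guarded subterm
of the simple term $s'$;
\item[--] $(h^i\vec t\Downarrow\vec y,\;X\vec y)$, if $t_i$ is a
variable $X$ of arrow type and $X\vec y$ has base type.
\end{itemize}
The variables $\vec y$ are chosen fresh. For each rule $f\vec l\to r$
and guarded subterm $(\Gamma,e)$ of $r$, we form:
\[
\begin{array}{lll}
\text{the conditional pair} &
f^\sharp\vec l\to g^\sharp\vec u\ \text{ if }\Gamma &
\text{when $e=g\vec u$ with $g$ defined;}\\
\text{the conditional rule} &
f^j\vec l\to\tup{\vec v}\ \text{ if }\Gamma &
\text{when $e=X\vec v$ with $X=l_j$ of arrow type.}
\end{array}
\]
We remove the conditions by the standard unravelling \cite{o02}. If
$d\to d'$ has the guards
$c_1\Downarrow\vec y_1,\ldots,c_m\Downarrow\vec y_m$ with $m>0$, it
becomes
\[
d\to U_1\vec z_1c_1,\qquad
U_k\vec z_k\tup{\vec y_k}\to U_{k+1}\vec z_{k+1}c_{k+1}\quad(k<m),\qquad
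U_m\vec z_m\tup{\vec y_m}\to d'.
\]
Here the $U_k$ are new symbols with result type $o$, and $\vec z_k$
lists $\FV(r),\vec y_1,\ldots,\vec y_{k-1}$.

Let $\cP$ be the set obtained from the conditional pairs. Let $\cA$ be
the set obtained from the conditional rules, together with all rules
$h^i\vec x\to\tup{\vec\bot}$. Both are finite and computable from
$\cR$. The two sides of a pair of $\cP$ have type $o$ and are headed by
symbols, and the right side has no new free variable.

Let $\ext$ be reduction by $\beta$, $\cR$ and $\cA$ on terms of the
extended signature. Let $\to_\cP$ be the usual chain relation: any
number of $\ext$-steps in arguments, followed by one $\cP$-step at the
top. A substitution $\theta$ \emph{satisfies} $\Gamma$ if
$c\theta\ext^*\tup{\vec y\theta}$ for each guard $c\Downarrow\vec y$ of
$\Gamma$. The unravelled rules then lead from $d\ins\theta$ to
$d'\theta$. Finally, let $\bar t$ be $t$ with its free variables of
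base type replaced by $\bot$, and let $x\bar\theta=\overline{x\theta}$.

\begin{lem}\label{lem-sound}
Let $\cR$ be plain second-order. If $f\vec t\ach g\vec u$, then
$\overline{f^\sharp\vec t}\to_\cP^+\overline{g^\sharp\vec u}$.
\end{lem}

\begin{proof}
We prove two claims by induction on $n$, first (H1) and then (H2).
Below, $\vec\bot$ supplies any missing arguments.
\begin{enumerate}
\item[(H1)] Let $h\vec t$ have base type, with $h$ a symbol and $t_i$ of
arrow type. If $h\vec t\fl^n t_i\vec b$, where the leading $t_i$ is a
copy of the $i$-th argument, then
$\overline{h^i\vec t}\ext^*\overline{\tup{\vec b\,\vec\bot}}$.

\item[(H2)] Let $s$ be a simple subterm of a right-hand side, and $p$ a
position in $s$ of a symbol or of a variable of arrow type. Let
$\theta$ be defined on $\FV(s)$, and suppose that
$s\theta\fl^nw\vec b$, where $w$ is a copy of the subterm at $p$. Then
there are a guarded subterm $(\Gamma,e)$ of $s$ with head $s|_p$ and an
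extension $\theta'$ of $\bar\theta$ that satisfies $\Gamma$, such that
$e\theta'=\overline{w\vec b\,\vec\bot}$.
\end{enumerate}

For (H1), consider the first step. If it is (arg), then $t_i$ is
already leading. So $\vec b$ is empty, and we use
$h^i\vec x\to\tup{\vec\bot}$. Otherwise it is (rule) for some
$h\vec l\to r$ and $\s$. The copy being followed is then at an
occurrence of $X=l_i$ in $r$. By (H2) for $n-1$, we get a guarded
subterm $(\Gamma,X\vec v)$ whose guards are satisfied by an extension
of $\bar\s$. Its conditional rule gives the required reduction, since
$\to$ is stable by substitution.

For (H2), let $s=h\vec t$. If $p$ is the position of $h$, then $n=0$
and we take $e=s$. Otherwise $p$ is within some $t_i$. By Lemma
\ref{lem-trace}, the flow reaches $t_i\theta\,\vec c$ after $m$ steps,
with $1\le m\le n$. If $t_i$ has base type, we apply (H2) to $t_i$ and
the remaining steps.

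If $t_i$ has arrow type, then $h$ is a symbol. By (H1) for $m$, the
guard $h^i\vec t\Downarrow\vec y$ is satisfied by giving $\vec y$ the
values $\overline{\vec c\,\vec\bot}$. If $t_i$ is a variable, then
$m=n$ and we are done. If $t_i=\la\vec y.s'$, the flow can keep the
copy being followed only by consuming $\vec c$ with (beta) and removing
the other binders with (lam). It reaches the instance of $s'$ by
$\theta$ extended with $\vec y\mapsto\vec c\,\vec z$, where $\vec z$
are variables of base type. We apply (H2) to the remaining steps.

The lemma follows from (H2) applied to the right-hand side and the
position of the dependency pair, using the corresponding conditional
pair.
\end{proof}

\begin{lem}\label{lem-compl}
Let $\cR$ be plain second-order and left-linear. If $\to$ terminates,
then $\to_\cP$ terminates on all terms of the extended signature.
\end{lem}

\begin{proof}
We first define a well-founded ordering. The relation $\to$ terminates
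on extended terms, as one sees by replacing $o$ with an old base type
and the new symbols with fresh variables. Let $\rhd_\bot$ relate an
application to its two immediate subterms, and $\la y.s$ to
$s\{y\mapsto\bot\}$ when $y$ has base type. Then
${\to}\cup{\rhd_\bot}$ terminates. Indeed, any sequence can be replayed
with a fresh variable in place of $\bot$ at each abstraction step,
because the rules are left-linear and do not contain $\bot$. This gives
a sequence for ${\to}\cup{\rhd}$ of the same length.

Let $\lfloor t\rfloor$ be $t$ with its maximal subterms of type $o$
replaced by $\bot$. This operation commutes with substitution. It turns
a $\ext$-step into an equality if the step is within a subterm of type
$o$, as every $\cA$-step is, and into a $\to$-step otherwise. Put
$t\succ u$ if
$\lfloor t\rfloor\,({\to}\cup{\rhd_\bot})^+\,\lfloor u\rfloor$, and
define $\succeq$ likewise with zero or more steps. Then $\succ$ is
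well-founded and ${\ext}\subseteq{\succeq}$. We claim:
\begin{enumerate}
\item[(H)] If $\vec t\ext^*\vec t'$ and $h^i\vec t'\ext^n\tup{\vec b}$,
then $\vec b=\vec\bot$ or $h\vec t\succ t_i\vec b$.
\end{enumerate}

Consider a conditional rule or pair $d\to d'$ built from
$l=f\vec l\to r$ and $(\Gamma,e)$. An \emph{execution} of it on
$\vec t$ reduces $\vec t$ to some $\vec l\ins\s$, and then applies its
unravelled rules in order at the top, with argument steps in between.
Let $\theta$ map each passed variable $l_j$ to $t_j$, agree with $\s$
on the other variables of $l$, and give each variable of a guard its
value when first matched. Then $f\vec t\ext^*l\ins\theta\to r\theta$,
so $f\vec t\succ r\theta$. Every value used in the execution is a
reduct of the one given by $\theta$. Hence the result of the execution
is obtained from $d'\theta$ by argument steps. Also, for each guard
$h^i\vec m\Downarrow\vec y$, the execution contains a reduction
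$h^i\vec m'\ext^*\tup{\vec y\theta}$ with $\vec m\theta\ext^*\vec m'$.

Assume that (H) holds for these reductions. Then
\[
f\vec t\succ e\theta,\quad\text{or}\quad
e=X\vec y\text{ with }\vec y\theta=\vec\bot. \tag{$\dagger$}
\]
To see this, follow the definition of $(\Gamma,e)$ from $r$ downwards.
Entering an argument of base type is a sequence of $\rhd_\bot$-steps.
Suppose that we enter an argument $m_i=\la\vec y.s'$ of $h\vec m$. If
$\vec y\theta=\vec\bot$, then $(h\vec m)\theta\succ s'\theta$ by
$\rhd_\bot$-steps. Otherwise (H) gives
$(h\vec m)\theta\succ(m_i\theta)(\vec y\theta)\succeq s'\theta$.
Finally, if $m_i$ is a variable $X$ of arrow type, the descent ends at
$e=X\vec y$, and (H) gives the two alternatives of $(\dagger)$.

We now prove (H) by induction on $n$. If the first top step uses
$h^i\vec x\to\tup{\vec\bot}$, then $\vec b=\vec\bot$. Otherwise we have
an execution on $\vec t$ of a conditional rule with $e=X\vec v$ and
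$X=l_i$, followed by steps inside the tuple. Thus
$\vec v\theta\ext^*\vec b$. The reductions of the guards have fewer
than $n$ steps, so $(\dagger)$ holds. Its first alternative gives
$h\vec t\succ t_i(\vec v\theta)\succeq t_i\vec b$, and its second gives
$\vec b=\vec\bot$.

After a finite prefix, an infinite $\to_\cP$-sequence is a sequence of
executions of conditional pairs. By $(\dagger)$, an execution from
$f^\sharp\vec t$ to $g^\sharp\vec u$ gives $f\vec t\succ g\vec u$, since
$e$ is headed by a symbol. This contradicts well-foundedness.
\end{proof}

As in \cite{b06}, a \emph{reduction pair} consists of a well-founded
relation $>$ stable by substitution, and a quasi-ordering $\ge$ stable
by context and substitution and containing $\beta$-reduction, such that
$t\ge u>v$ implies $t>v$. A relation \emph{orients} a rule $l\to r$ if
it contains all its instances $(l\ins\s,r\s)$.

\begin{thm}\label{thm-fin}
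For a left-linear plain second-order system, the following are
equivalent:
\begin{enumerate}
\item[(a)] $\to$ terminates;
\item[(b)] $\to_\cP$ terminates;
\item[(c)] there is a reduction pair such that $\ge$ orients
$\cR\cup\cA$ and $>$ orients $\cP$.
\end{enumerate}
Without left-linearity, (b) and (c) are still equivalent and imply (a).
\end{thm}

\begin{proof}
By Lemma \ref{lem-sound} and Theorem \ref{thm-dp}, (b) implies (a). The
converse is Lemma \ref{lem-compl}, the only place where left-linearity
is used. Under (c), we have ${\to_\cP}\subseteq{>}$, which gives (b).
Under (b), take $\ext^*$ for $\ge$, and $\ext^*$ followed by a top
$\cP$-step for $>$. Only well-foundedness needs checking. After one
$>$-step, the head is a symbol with no rule in $\cR\cup\cA$. From then
on, every $>$-step is a $\to_\cP$-step.
\end{proof}

For the first three rules of Example \ref{exa}, the set $\cA$ is
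\[
\begin{array}{r@{~\to~}l@{\qquad}r@{~\to~}l}
\sy{map}^1F\,k & \tup\bot &
\sy{map}^1F\,(\sy{cons}\,x\,k) & U\,F\,x\,k\,(\sy{map}^1F\,k)\\
\sy{map}^1F\,(\sy{cons}\,x\,k) & \tup x &
U\,F\,x\,k\,\tup y & \tup y
\end{array}
\]
and, with $w=\la y.\sy{cp}\,y$, the set $\cP$ is
\[
\begin{array}{r@{~\to~}l@{\qquad}r@{~\to~}l}
\sy{map}^\sharp F\,(\sy{cons}\,x\,k) & \sy{map}^\sharp F\,k &
\sy{cp}^\sharp(\sy{node}\,k) & V\,k\,(\sy{map}^1w\,k)\\
\sy{cp}^\sharp(\sy{node}\,k) & \sy{map}^\sharp w\,k &
V\,k\,\tup y & \sy{cp}^\sharp y.
\end{array}
\]
Weakly monotonic functionals over $\mathbb N$ \cite{vdp96} give a
suitable reduction pair. Take $\sy{nil}=\bot=0$,
$\sy{cons}(x,k)=\max(x,k)+1$, $\sy{node}(k)=k+1$,
$\sy{map}(F,k)=F(k)+k$, $\sy{cp}(x)=x^2$, $\sy{cp}^\sharp(x)=2x$ and
$V(k,y)=2y+1$, and let $\sy{map}^\sharp$, $\sy{map}^1$, $U$ and
$\tup{\cdot}$ return their last argument.

Theorem \ref{thm-dp} holds at every order, but our finite construction
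stops at order two. At higher orders, an unknown function may itself
call one of its arguments, so variables would also need auxiliary
functions. We leave open whether the construction can be extended in
this way while remaining exact.

\end{document}
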